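\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\tk}{\widetilde\kappa}
\allowdisplaybreaks

\title{\bf Dimension-uniform expansions in sphericity testing under monotone incomplete data and their computable error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null distribution of the likelihood ratio test (LRT) statistic for sphericity when $N$ normal observations of dimension $p$, of which $N_1$ are complete, have a monotone missing pattern. For two-step patterns, Sato and Nakagawa (2026) gave an Edgeworth expansion with an error bound of order $m^{-(s+1)}$, where $m=O(p)$. We construct a chi-square expansion for any number of steps and all $3\le p<N_1$. Its error in total variation has a computable bound and is at most $C_s\max\{(N/p)m,\,N_1-p\}^{-(s+1)}$, where $C_s$ depends only on $s$. In particular, the error is $O(N_1^{-(s+1)})$ uniformly in $p\le N_1/2$. We also determine the exact order of the Edgeworth error, which is $p^{-(s+1)}$ in that range, and bound this error in closed form. The results extend to a restricted LRT that is available when the dimension exceeds the sample size.
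\end{abstract}

\section{Introduction}

This paper concerns the likelihood ratio test (LRT) of
\begin{equation}\label{eq:H}
H_0:\boldsymbol\Sigma=\sigma^2\boldsymbol I_p\quad\text{vs.}\quad H_1:\boldsymbol\Sigma\ne\sigma^2\boldsymbol I_p,
\end{equation}
where $\boldsymbol\Sigma$ is the covariance matrix of a $p$-variate normal population, and the mean and $\sigma^2$ are unknown. The $N$ observations have a monotone missing pattern, and $N_1$ of them are complete. Our aim is one approximation to the null distribution that is accurate to any prescribed order whether $p$ is small or large.

For complete data, the test is due to Mauchly (1940), and the method of Box (1949) gives chi-square expansions for fixed $p$. He et al.\ (2021) showed that, as $N-p\to\infty$, the Bartlett-corrected chi-square approximation is valid if and only if $p=o(N^{2/3})$. Jiang and Qi (2015) proved asymptotic normality for $p\to\infty$. For the test of independence, Qi et al.\ (2019) gave a first-order chi-square approximation that covers both fixed and growing $p$.

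High-dimensional Edgeworth expansions with computable error bounds were obtained by Wakaki (2007) for sphericity and by Akita et al.\ (2010) for independence. For the log determinant of a sample correlation matrix, the results of Heiny et al.\ (2022) give a Berry--Esseen bound for all ratios $p/N<1$, and Zhao (2026) identified the exact asymptotic error of the normal approximation. J\'arai (2019) obtained Edgeworth bounds that are explicit in the order for a family of infinitely divisible laws.

For monotone incomplete data, the likelihood ratio (LR) and its moments were studied by Batsidis and Zografos (2006) and Chang and Richards (2010), and Sato et al.\ (2025) derived expansions for fixed $p$. The work closest to ours is Sato and Nakagawa (2026). For two-step data, they bounded the error of the Edgeworth expansion of order $s$ by a quantity of order $m^{-(s+1)}$. Their parameter $m$ is at most of order $p$, so increasing the sample size alone does not make the bound small.

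We improve their theorem in two ways. First, for every monotone pattern, we give a chi-square expansion for which $m$ is replaced by a parameter at least as large as $\max\{(N/p)m,(N_1-p)/3\}$, and the error is measured in total variation (Theorem~\ref{thm:chi}). Second, we show that the Edgeworth error always has the exact order of the first omitted standardized cumulant (Theorem~\ref{thm:edge}). Hence no sharper analysis of their expansion could give our rate.

Several ingredients come from earlier work. Fitting a scaled chi-square law goes back to Satterthwaite (1946); see Bailly et al.\ (2026) for error bounds for gamma sums. Laguerre corrections are classical (Tiku, 1965). Splitting exponential factors off the gamma functions, and matching moments by gamma mixtures, are used in near-exact approximations (Marques and Coelho, 2008). Infinite divisibility for ratios of gamma functions was studied by Karp and Prilepkina (2016). Our contribution is the uniform error analysis, together with a rounding of the degrees of freedom that makes it possible.

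Section~\ref{sec:LR} describes the LR and the known bound. Section~\ref{sec:exp} constructs the expansion, and Section~\ref{sec:err} derives the error bounds. Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:con} concludes. The remaining proofs are in Appendices~A--D.

\section{Likelihood ratio test for sphericity}\label{sec:LR}

Let $p\ge3$. Suppose that the $j$-th variable is observed on the first $M_j$ individuals, where
\[
N=M_1\ge M_2\ge\cdots\ge M_p=N_1 .
\]
Two-step data have $M_j=N$ for $j\le p_1$ and $M_j=N_1$ for $j>p_1$. Take integers
\begin{equation}\label{eq:q}
q_1=0,\qquad q_2=1,\qquad 2\le q_j\le\min(j-1,M_j-2)\quad(3\le j\le p).
\end{equation}
Regress the $j$-th variable on a constant and its $q_j$ immediate predecessors, using the first $M_j$ individuals, and let $W_j$ be the residual sum of squares. Let $W_0$ be the total of the centered sums of squares of the $p$ variables. Put
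\[
M_0=\sum_{j=1}^pM_j,\quad b_0=p,\quad\varepsilon_0=-1,\qquad b_j=q_j+1,\quad\varepsilon_j=1\quad(1\le j\le p),
\]
and define
\[
\lambda=\prod_{j=0}^p\Bigl(\frac{W_j}{M_j}\Bigr)^{\varepsilon_jM_j/2},\qquad
f=\sum_{j=1}^pq_j+p-1,\qquad
\delta=\max_{1\le j\le p}\frac{b_j}{M_j},\qquad u_0=1-\delta .
\]
The main case, which we call the \emph{full LRT}, is $p<N_1$ and $q_j=j-1$. Factorizing the likelihood into successive conditional distributions shows that $\lambda$ is then the LR for \eqref{eq:H}. Here $f=(p+2)(p-1)/2$ and $\delta=p/N_1$. For other $q_j$, $\lambda$ is the LR against an antedependence model (Gabriel, 1962), in which each variable depends on the earlier ones only through its $q_j$ predecessors. This case allows $p\ge N_1$. From now on, we assume $H_0$ and \eqref{eq:q}.

Given the earlier variables, $W_j/\sigma^2$ and the $j$-th regression sum of squares divided by $\sigma^2$ are independent $\chi^2_{M_j-b_j}$ and $\chi^2_{q_j}$ variables. All these variables are therefore independent, and their sum is $W_0/\sigma^2$. The moments of the Dirichlet distribution give
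\begin{equation}\label{eq:mom}
e^{K(z)}:=\E[\lambda^{-z}]=\prod_{j=0}^p\left\{M_j^{M_jz/2}\,
\frac{\Gamma[\{M_j(1-z)-b_j\}/2]}{\Gamma[(M_j-b_j)/2]}\right\}^{\varepsilon_j}
\qquad(\re z<u_0).
\end{equation}
We take $K$ analytic with $K(0)=0$. The cumulants $\kappa_r=K^{(r)}(0)$ of $-\log\lambda$ are explicit in terms of polygamma functions. Let
\[
\omega=\kappa_2^{1/2},\qquad T=\frac{-\log\lambda-\kappa_1}{\omega},\qquad
\tk_r=\frac{\kappa_r}{\omega^r},\qquad\varphi_T(t)=\E[e^{itT}].
\]
The Edgeworth expansion of order $s\ge0$ is
\[
Q_s(x)=\Phi(x)-\phi(x)\sum_{k=1}^s\frac1{k!}\sum_{j=0}^{s-k}\gamma_{k,j}h_{3k+j-1}(x),\qquad
\gamma_{k,j}=\sum_{\substack{s_1+\cdots+s_k=j\\ s_l\ge0}}\ \prod_{l=1}^k\frac{\tk_{s_l+3}}{(s_l+3)!},
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\phi h_r=(-1)^r\phi^{(r)}$. Write $\Delta_s=\sup_x|\Pr(T\le x)-Q_s(x)|$. We quote the known bound for comparison only.

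\begin{thm}[Sato and Nakagawa, 2026, Theorem 2]\label{thm:SN}
Consider the full LRT for two-step data with $p\le N_1-2$, and let $m=(N_1-p-\frac32)\omega/N$. For $v\in(0,1)$,
\[
\Delta_s<\frac1{2\pi}\{U_1(v)+I_2(v)+U_3(v)\},
\]
where $U_1$, $I_2$ and $U_3$ are the explicit integrals defined in Section~4 of that paper.
\end{thm}

The leading term is $U_1(v)=O(m^{-(s+1)})$ for suitable $v$, and the second term satisfies $I_2(v)\ge2\int_m^\infty t^{-1}e^{-t^2/2}dt$.

\section{Chi-square expansions}\label{sec:exp}

We first give two representations of $K$. Throughout, $C$ and $c$ are positive constants that depend only on the orders $s$ and $r$ under consideration, and $\asymp$ denotes two-sided bounds with such constants.

Put $u_{jk}=1-(b_j-2k)/M_j$, $k_0=0$, and $k_j=\lfloor q_j/2\rfloor$ for $j\ge1$. Let $\cS$ be the multiset $\{u_{jk}:1\le j\le p,\ 0\le k<k_j\}$. By \eqref{eq:q}, we have $N_1\ge4$ and $\delta\ge3/N_1$, and the maximum defining $\delta$ is attained at some $j\ge3$. Hence
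\[
u_0\in\cS\subset[u_0,1],\qquad p/3\le|\cS|\le f/2 .
\]
Our bounds are expressed through
\[
a=\sum_{u\in\cS}\Bigl(\frac{u_0}{u}\Bigr)^2,\qquad m_1=(1-\delta)\omega,\qquad m_2=\frac{m_1}{\delta}.
\]
Let $Z$ have the logistic density $(\pi/4)\operatorname{sech}^2(\pi x/2)$, and put $\zeta_j=1-(b_j-2k_j+1-iZ)/M_j$. Integrating along line segments, define
\begin{align*}
\cU[g]&=\sum_{u\in\cS}g(u)+\sum_{j=0}^p\varepsilon_j\frac{M_j}2\,\E\int_{\zeta_j}^1g(u)\,du,\\
\cV[g]&=\sum_{u\in\cS}g(u)+\sum_{j=0}^p\frac{M_j}2\,\E\int_{\zeta_j}^1g(u)\,|du|.
\end{align*}
Thus $|\cU[g]|\le\cV[|g|]$.

\begin{lem}\label{lem:1}
All points $u$ occurring in $\cU$ and $\cV$ satisfy $u_0\le\re u\le1$. We have $\cU[1]=f/2$ and $K'(z)=\cU[(u-z)^{-1}]$ for $\re z<u_0$. For every integer $r\ge0$,
\begin{equation}\label{eq:V}
\cV[|1-u|^r]\le C|\cS|\delta^r,\qquad\cV[|u|^{-r}]\le C\sum_{u\in\cS}u^{-r}.
\end{equation}
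\end{lem}

The proof is in Appendix~A. This lemma measures the distance from a chi-square law, for which $\cU$ would be a point mass. The next lemma, proved in Appendix~B, controls the characteristic function on the whole line.

\begin{lem}\label{lem:2}
\textup{(i)} For $r\ge1$ and real $t$, $|K^{(r)}(it)|\le\kappa_r$ and
\[
(r-1)!\sum_{u\in\cS}u^{-r}\le\kappa_r\le C\sum_{u\in\cS}u^{-r}.
\]
In particular, $\omega^2\ge|\cS|$ and $1\le a\le m_1^2\le Ca$.

\textup{(ii)} There is a random variable $\xi$ with $0<\xi\le1/m_1$ such that
\[
\varphi_T(t)=\exp\Bigl(-\frac{t^2}2\,\E\frac1{1-it\xi}\Bigr),\qquad
\frac{\tk_r}{r!}=\frac12\,\E[\xi^{r-2}]\quad(r\ge1).
\]

\textup{(iii)} We have $|\varphi_T(t)|\le(1+t^2/a)^{-a/2}$ for all real $t$, and $a\le\kappa_1^2/\kappa_2\le Cf$.
\end{lem}

We now define the expansion. Let $\alpha_0=\kappa_1^2/\kappa_2$. Among the integers \emph{with the same parity as $f$}, let $\nu$ be the nearest to $2\alpha_0$, taking the larger one in a tie. Put
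\[
\alpha=\nu/2,\qquad\rho=\alpha/\kappa_1,\qquad\beta=\rho\omega,\qquad J=f/2-\alpha\in\mathbb Z .
\]
Since $\alpha_0\ge a\ge1$ and $-1/2<\alpha-\alpha_0\le1/2$, Lemma~\ref{lem:2} gives
\begin{equation}\label{eq:ab}
\alpha\ge\max(1,a/2),\qquad\frac12\le\frac{\beta^2}{\alpha}=\frac{\alpha}{\alpha_0}\le\frac32,\qquad\beta\ge cm_1 .
\end{equation}
In the variable $w=z/(\rho-z)$, the moment generating function of $\chi^2_{\nu+2k}/(2\rho)$ is $(1+w)^{\alpha+k}$. We therefore write $e^{K(z)}=(1+w)^\alpha e^{\Lambda(w)}$, where
\[
\Lambda(w)=K\Bigl(\frac{\rho w}{1+w}\Bigr)-\alpha\log(1+w).
\]
Near zero, $\Lambda(w)=\sum_{r\ge2}g_rw^r$ with
\[
g_r=(-1)^r\frac\alpha r+\sum_{k=1}^r(-1)^{r-k}\binom{r-1}{k-1}\frac{\rho^k\kappa_k}{k!}.
\]
Define $A_r$ by $e^{\Lambda(w)}=\sum_{r\ge0}A_rw^r$. Truncating at degree $3s$ and inverting, we obtain the following approximation to $\Pr(-2\rho\log\lambda\le x)$:
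\begin{equation}\label{eq:F}
F_s(x)=\sum_{r=0}^{3s}A_r\sum_{k=0}^r(-1)^{r-k}\binom rkG_{\nu+2k}(x).
\end{equation}
Here $G_k$ is the $\chi^2_k$ distribution function. As with $Q_s$, the density of $F_s$ is a base density times a polynomial of degree at most $3s$. For example, $F_0=G_\nu$ and
\[
F_1=G_\nu+g_2(G_{\nu+4}-2G_{\nu+2}+G_\nu)+g_3(G_{\nu+6}-3G_{\nu+4}+3G_{\nu+2}-G_\nu),
\]
where $g_2=(\beta^2-\alpha)/2$ and $g_3=\rho^3\kappa_3/6-\beta^2+2\alpha/3$.

\section{Error bounds}\label{sec:err}

Let $D$ be a real function with $\int(1+|x|)|D|\,dx<\infty$ and $\int D\,dx=0$, and let $\widehat D(t)=\int e^{itx}D(x)\,dx$. We use two standard inequalities:
\begin{equation}\label{eq:four}
\sup_x\Bigl|\int_{-\infty}^xD\Bigr|\le\frac1\pi\int_0^\infty\frac{|\widehat D(t)|}t\,dt,\qquad
\|D\|_1^2\le\int_0^\infty\bigl(|\widehat D|^2+|\widehat D'|^2\bigr)dt .
\end{equation}
The first follows from Fourier inversion. The second follows from $\|D\|_1^2\le\pi\int(1+x^2)D^2dx$ and Plancherel's theorem.

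\subsection{Error bounds for the chi-square expansion}

For $t\ge0$, the point $z=it/\omega$ corresponds to $w(t)=it/(\beta-it)$. This curve is a circular arc, and $\Lambda$ is analytic near it. Put
\[
\ell=\ell(t)=\arctan(t/\beta),\qquad H=H(t)=(1+t^2/\beta^2)^{1/2}.
\]
Then $\ell$ is the length of the arc from $0$ to $w(t)$, and $|1+w(t)|=1/H$.

First, we bound the derivatives of $\Lambda$. By Lemma~\ref{lem:1} and partial fractions,
\[
\Lambda'(w)=\cU\Bigl[\frac{\rho-u}{u-(\rho-u)w}\Bigr]+\frac J{1+w}.
\]
Since $u-(\rho-u)w=(1+w)(u-z)$, it follows that
\begin{equation}\label{eq:der}
\frac{\Lambda^{(r)}(w)}{(r-1)!}=\frac1{(1+w)^r}\left\{\cU\Bigl[\Bigl(\frac{\rho-u}{u-z}\Bigr)^r\Bigr]-(-1)^rJ\right\}.
\end{equation}
We estimate this in two ways. As $1/(1+w)=(\rho-z)/\rho$ and $z$ is imaginary,
\[
\Bigl|\frac{\rho-u}{(1+w)(u-z)}\Bigr|=\frac{|\rho-u|}\rho\Bigl|1+\frac{\rho-u}{u-z}\Bigr|
\le\frac{|\rho-u|}\rho\Bigl(1+\frac{|\rho-u|}{\re u}\Bigr)=:y(u).
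\]
Alternatively, substituting $(\rho-u)/(u-z)=(\rho-z)/(u-z)-1$ turns the expression in braces in \eqref{eq:der} into
\[
(-1)^r\alpha+\sum_{k=1}^r(-1)^{r-k}\binom rk\frac{(\rho-z)^kK^{(k)}(z)}{(k-1)!},
\]
where $|\rho-z|=\rho H$ and $|K^{(k)}(z)|\le\kappa_k$. Accordingly, define
\begin{align}
d_r(t)&=\frac1r\min\left\{\cV[y^r]+|J|H^r,\ \ H^{2r}\Bigl(\alpha+\sum_{k=1}^r\binom rk\frac{\rho^k\kappa_k}{(k-1)!}\Bigr)\right\}\quad(r\ge3),\label{eq:d}\\
d_2(t)&=|g_2|+3\ell\,d_3(t),\qquad d_1(t)=2|g_2|\ell+3\ell^2d_3(t).\notag
\end{align}
Then $|\Lambda^{(r)}(w(\tau))|/r!\le d_r(t)$ for $0\le\tau\le t$. For $r=1,2$, this follows by integrating $\Lambda'''$ along the arc, using $\Lambda'(0)=0$ and $\Lambda''(0)=2g_2$. Let $B_n(t)$ be the coefficient of $\theta^n$ in the formal series $\exp\{\sum_{r\ge1}d_r(t)\theta^r\}$. By Fa\`a di Bruno's formula,
\begin{equation}\label{eq:bell}
|(e^\Lambda)^{(n)}(w(\tau))|\le n!\,B_n(t)\,|e^{\Lambda(w(\tau))}|\qquad(0\le\tau\le t).
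\end{equation}

Next, put $a_1=\min(a,\alpha)\ge1$ and $c_0=\max(1,\beta^2/\alpha)\le3/2$. For $0\le\tau\le t$, Lemma~\ref{lem:2}(iii) gives
\begin{align}
|1+w(t)|^\alpha|e^{\Lambda(w(\tau))}|&=|\varphi_T(\tau)|\Bigl\{\frac{H(\tau)}{H(t)}\Bigr\}^\alpha\notag\\
&\le\exp\Bigl(-\int_0^\tau\frac{x\,dx}{1+x^2/a}-\int_\tau^t\frac{x\,dx}{\beta^2/\alpha+x^2/\alpha}\Bigr)\notag\\
&\le\Bigl(1+\frac{t^2}{c_0a_1}\Bigr)^{-a_1/2}=:\overline\varphi(t).\label{eq:bar}
\end{align}

Finally, let $n=3s+1$. The variable $T$ has a density because $\varphi_T\in L^2$. Let $D$ be this density minus the approximation to it that \eqref{eq:F} gives after the same standardization. Since $\kappa_1/\omega=\alpha/\beta$, we have $\widehat D(t)=e^{-it\alpha/\beta}(1+w)^\alpha R(w)$ with $w=w(t)$, where
\[
R(w)=e^{\Lambda(w)}-\sum_{r<n}A_rw^r=\int_0^w\frac{(w-v)^{n-1}}{(n-1)!}(e^\Lambda)^{(n)}(v)\,dv .
\]
The integral is taken along the arc. A chord is no longer than its arc, so \eqref{eq:bell} and \eqref{eq:bar} give
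\[
|(1+w)^\alpha R(w)|\le\overline\varphi B_n\ell^n,\qquad|(1+w)^\alpha R'(w)|\le n\overline\varphi B_n\ell^{n-1}.
\]
The logarithmic derivative of $e^{-it\alpha/\beta}(1+w)^\alpha$ with respect to $t$ is $i\alpha w/\beta$, and $|dw/dt|\le1/\beta$. Hence
\begin{equation}\label{eq:Dhat}
|\widehat D|\le\overline\varphi B_n\ell^n,\qquad|\widehat D'|\le\overline\varphi B_n\ell^{n-1}(\alpha\ell^2+n)/\beta .
\end{equation}
By \eqref{eq:four}, $\|D\|_1/2$ is at most
\begin{equation}\label{eq:Vs}
V_s=\frac12\left[\int_0^\infty\overline\varphi^{\,2}B_n^2\,\ell^{2n-2}\Bigl\{\ell^2+\frac{(\alpha\ell^2+n)^2}{\beta^2}\Bigr\}dt\right]^{1/2}.
\end{equation}

\begin{lem}\label{lem:3}
We have $|A_r|\le C\alpha^{r/2}$. Moreover, there is a constant $C_s'$, depending only on $s$, such that $V_s\le Cm_2^{-(s+1)}$ whenever $m_2\ge C_s'$.
\end{lem}

The proof is in Appendix~C, and it is there that the choice of $\nu$ matters. The term $|J|H^r$ in \eqref{eq:d} is unbounded in $t$. Because $J$ is an integer, for large $m_2$ either this term vanishes or $\overline\varphi$ decays fast enough to absorb it.

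It remains to treat $m_2<C_s'$. The inner sum in \eqref{eq:F} has density
\[
(-1)^r\frac{r!}{(\alpha)_r}L_r^{(\alpha-1)}(x/2)\,G_\nu'(x),\qquad(\alpha)_r=\frac{\Gamma[\alpha+r]}{\Gamma[\alpha]},
\]
where the Laguerre polynomial satisfies $\int L_r^{(\alpha-1)}(x/2)^2\,dG_\nu(x)=(\alpha)_r/r!$. By the Cauchy--Schwarz inequality, this density has $L^1$ norm at most $(r!/\alpha^r)^{1/2}$. Lemma~\ref{lem:3} therefore gives $\|D\|_1\le C$ for all parameter values, which suffices when $m_2<C_s'$. We have proved our main result.

\begin{thm}\label{thm:chi}
For every $s\ge0$, there is a constant $C_s$, depending only on $s$, such that for every monotone pattern and all $q_j$ satisfying \eqref{eq:q},
\begin{equation}\label{eq:main}
\sup_{B\ \mathrm{Borel}}\Bigl|\Pr(-2\rho\log\lambda\in B)-\int_BdF_s\Bigr|\le C_s\,m_2^{-(s+1)}.
\end{equation}
The left-hand side is also at most the computable quantity $V_s$ in \eqref{eq:Vs}, and
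\begin{equation}\label{eq:kol}
\sup_x|\Pr(-2\rho\log\lambda\le x)-F_s(x)|\le\frac1\pi\int_0^\infty\overline\varphi(t)B_{3s+1}(t)\,\ell(t)^{3s+1}\frac{dt}t .
\end{equation}
\end{thm}

\subsection{Error bounds for the Edgeworth expansion}

Let $P_0=1$ and $P_j(x)=\sum_{k=1}^j\gamma_{k,j-k}x^{j+2k}/k!$, so that formally
\[
\sum_{j\ge0}P_j(x)\theta^j=\exp\Bigl\{\sum_{r\ge1}\frac{\tk_{r+2}\,x^{r+2}}{(r+2)!}\theta^r\Bigr\}.
\]
The Fourier transform of $dQ_s$ is $\varphi_{T,s}(t)=e^{-t^2/2}\sum_{j\le s}P_j(it)$. For fixed $t>0$, put
\[
\Psi(\theta)=\exp\Bigl(-\frac{t^2}2\,\E\frac1{1-i\theta t\xi}\Bigr)\qquad(0\le\theta\le1).
\]
By Lemma~\ref{lem:2}(ii), $\Psi(1)=\varphi_T(t)$ and $\sum_{j\le s}\Psi^{(j)}(0)/j!=\varphi_{T,s}(t)$. Since $|1-i\theta t\xi|\ge1$, we have $|(\log\Psi)^{(r)}|/r!\le\tk_{r+2}t^{r+2}/(r+2)!$ for $r\ge1$. Hence $|\Psi^{(j)}|/j!\le|\Psi|P_j(t)$. Also, $|\Psi(\theta)|=|\varphi_T(\theta t)|^{1/\theta^2}$ for $\theta>0$. Taylor's formula and Lemma~\ref{lem:2}(iii) give, for \emph{every} $t>0$,
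\begin{equation}\label{eq:tay}
|\varphi_T(t)-\varphi_{T,s}(t)|\le P_{s+1}(t)\int_0^1(s+1)(1-\theta)^s\Bigl(1+\frac{\theta^2t^2}a\Bigr)^{-a/(2\theta^2)}d\theta .
\end{equation}
For a positive integer $r$ and $x>r$, let $\Pi_r(x)=\prod_j(1-j/x)^{-1}$, where $j$ runs over the positive integers $r,r-2,\dots$. Then
\[
\int_0^\infty t^{r-1}\Bigl(1+\frac{t^2}x\Bigr)^{-x/2}dt
=\frac{x^{r/2}\Gamma[r/2]\,\Gamma[(x-r)/2]}{2\Gamma[x/2]}\le2^{r/2-1}\Gamma[r/2]\,\Pi_r(x).
\]
Equality holds for even $r$; for odd $r$ we use $\Gamma[(x+1)/2]\le(x/2)^{1/2}\Gamma[x/2]$. By convexity in $\theta^2$, we have $\Pi_r(a/\theta^2)\le1+\theta^2\{\Pi_r(a)-1\}$ when $a>r$. Inserting \eqref{eq:tay} into \eqref{eq:four} now yields part (i) below. The other parts are proved in Appendix~D.

\begin{thm}\label{thm:edge}
The following statements hold for every $s\ge0$, every monotone pattern and all $q_j$ satisfying \eqref{eq:q}.

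\textup{(i)} If $a>3s+3$, then, with $r_k=s+1+2k$,
\begin{equation}\label{eq:closed}
\Delta_s\le\frac1{2\pi}\sum_{k=1}^{s+1}\frac{\gamma_{k,s+1-k}}{k!}\,2^{r_k/2}\,\Gamma[r_k/2]\left\{1+\frac{2(\Pi_{r_k}(a)-1)}{(s+2)(s+3)}\right\}.
\end{equation}

\textup{(ii)} If $a\ge6(s+1)$, then $\Delta_s\le\{100(s+1)/(ea)\}^{(s+1)/2}$.

\textup{(iii)} With constants depending only on $s$, and with no condition on $a$,
\[
\Delta_s\asymp\tk_{s+3},\qquad cf^{-(s+1)/2}\le\tk_{s+3}\le Cm_1^{-(s+1)}.
\]
\end{thm}

\subsection{Comparison of the bounds}

For the full LRT, $\omega^2\ge|\cS|=\lfloor(p-1)^2/4\rfloor\ge p^2/9$. Therefore
\[
m_2=\frac{(N_1-p)\,\omega}p\ge\max\Bigl\{\frac Np\,m,\ \frac{N_1-p}3\Bigr\},
\]
while $m\le m_1\le C\sqrt a\le Cp$. Thus \eqref{eq:main} improves the order $m^{-(s+1)}$ by at least the factor $(p/N)^{s+1}$. The first three cases below concern the full LRT.

\begin{enumerate}
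\item \emph{The range $p\le N_1/2$.} Here $m_1\ge p/6$ and $m_2\ge N_1/6$. The error of $Q_s$ has exact order $p^{-(s+1)}$, whereas that of $F_s$ is $O(N_1^{-(s+1)})$ uniformly in $p$ and the pattern. For instance, a critical value computed from $F_1$, which uses three cumulants, gives the nominal Type~I error rate up to $O(N_1^{-2})$.

\item \emph{Many incomplete observations.} For two-step data with $N_1=2p$ and $N=p^3$, we have $\omega\asymp p$ and $m\to0$ as $p\to\infty$. The bound of Theorem~\ref{thm:SN} then diverges because of $I_2(v)$. Theorems~\ref{thm:chi} and~\ref{thm:edge} both give $O(p^{-(s+1)})$.

\item \emph{Growing order.} If $a\ge100$ and $s+1=\lfloor a/100\rfloor$, then $\Delta_s\le e^{-\lfloor a/100\rfloor/2}$. Since $a\ge(1-p/N_1)^2p^2/9$, the error is exponentially small in $p^2$ when $p/N_1$ stays away from one.

\item \emph{The range $p\ge N_1\ge6$.} Take $q_j=\min(j-1,q)$ with $2\le q\le N_1/2-1$. Then $\delta=(q+1)/N_1\le1/2$ and $|\cS|\ge(p-q)\lfloor q/2\rfloor\ge p(q+1)/8$. Hence $m_2\ge(N_1p)^{1/2}/4$, and the error of $F_s$ is $O((N_1p)^{-(s+1)/2})$, however large $p$ is.
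\end{enumerate}

\section{Numerical example}\label{sec:num}

We evaluate the bounds for the full LRT with two-step data, $N=61$, $N_1=41$, $p=10$ and $p_1=5$. This is the first row of Table~1 of Sato and Nakagawa (2026), where $m=2.83$ and the best bound on $\Delta_2$ is $0.0287$. The values below come directly from our formulas; no simulation was run. We find
\[
\kappa_1=30.309,\quad\kappa_2=34.207,\quad(\tk_3,\tk_4,\tk_5)=(0.388,\,0.227,\,0.178),\quad a=15.24 .
\]
For the same expansion $Q_2$, the closed form \eqref{eq:closed} gives $0.010$.

For the chi-square expansion, $\nu=f=54$, $J=0$, $\rho=0.8908$ and $m_2=18.1$. Moreover, $|g_2|<0.075$, $\cV[y^3]<0.07$ and $\cV[y^4]<0.01$. Using
\[
B_4=d_4+d_1d_3+\tfrac12d_2^2+\tfrac12d_1^2d_2+\tfrac1{24}d_1^4
\]
and $\ell\le\min(t/\beta,\pi/2)$ in \eqref{eq:kol}, we obtain
\[
\sup_x|\Pr(-2\rho\log\lambda\le x)-F_1(x)|<2\times10^{-5}.
\]

\section{Conclusions}\label{sec:con}

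We have obtained a chi-square expansion for the sphericity LRT statistic whose total variation error is controlled uniformly over dimensions and monotone patterns. We have also found the exact order of the Edgeworth error and a closed-form bound for it. For complete data with $p$ proportional to $N$, our bounds for the two expansions have the same order, so the gain from $F_s$ arises when $p/N$ is small. We have not evaluated $C_s$; numerical bounds come from \eqref{eq:Vs}, \eqref{eq:kol} and \eqref{eq:closed}. Sato and Nakagawa (2026) left open the case in which the dimension exceeds the sample size. Our results cover that case for the restricted LRT only, and its power remains to be studied.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}

\section{Proof of Lemma~\ref{lem:1}}

For $j\ge1$ we have $b_j-2k_j+1\in\{2,3\}$, and $(b_0+1)/M_0\le4/(3N_1)$. Thus
\[
1\ge\re\zeta_j\ge1-3/N_1\ge\max(u_0,1/4),\qquad|1-\zeta_j|\le\delta(1+|Z|),
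\]
and $\sum_{j=0}^p(M_j/2)|1-\zeta_j|\le3p(1+|Z|)$. All moments of $Z$ are finite. The segments therefore contribute at most $Cp\delta^r$ and $Cp$, respectively, to the two quantities in \eqref{eq:V}. Since $\cS\subset[1-\delta,1]$ and $p\le3|\cS|$, this proves \eqref{eq:V}. Furthermore,
\[
\cU[1]=\sum_{j=1}^pk_j+\sum_{j=0}^p\varepsilon_j\frac{b_j-2k_j+1}2=\frac f2 .
\]

Let $\psi$ be the digamma function. We use the classical formula
\begin{equation}\label{eq:psi}
\psi\Bigl(\frac{x+1}2\Bigr)=\E\log\frac{x+iZ}2\qquad(\re x>0).
\end{equation}
To verify it, recall that $\E[e^{ivZ}]=v/\sinh v$, so that
\[
\E\frac1{x+iZ}=\int_0^\infty\frac{ve^{-xv}}{\sinh v}\,dv=\sum_{k\ge0}\frac2{(x+1+2k)^2}=\frac12\psi'\Bigl(\frac{x+1}2\Bigr).
\]
The two sides of \eqref{eq:psi} thus have the same derivative, and both equal $\log(x/2)+o(1)$ as $x\to+\infty$.

By \eqref{eq:mom} and $\sum_j\varepsilon_jM_j=0$,
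\begin{equation}\label{eq:K1}
K'(z)=\sum_{j=0}^p\varepsilon_j\frac{M_j}2\left\{\log\frac{M_j}2-\psi\Bigl(\frac{M_j(1-z)-b_j}2\Bigr)\right\}.
\end{equation}
In the $j$-th term, apply $\psi(x)=\psi(x+k_j)-\sum_{0\le k<k_j}(x+k)^{-1}$ and then \eqref{eq:psi}. This gives
\[
K'(z)=\sum_{u\in\cS}\frac1{u-z}-\sum_{j=0}^p\varepsilon_j\frac{M_j}2\,\E\log(\zeta_j-z).
\]
Adding $\sum_j\varepsilon_j(M_j/2)\log(1-z)=0$ yields $K'(z)=\cU[(u-z)^{-1}]$. \qed

\section{Proof of Lemma~\ref{lem:2}}

Differentiating \eqref{eq:K1}, and using $u_{jk}\ge u_0$ and $(v-z)^{-2}=2\int_v^\infty(u-z)^{-3}du$, we obtain
\[
K''(z)=\sum_{j=0}^p\varepsilon_j\sum_{k\ge0}\frac1{(u_{jk}-z)^2}=2\int_{u_0}^\infty\frac{\eta(u)}{(u-z)^3}\,du,
\]
where $\eta(u)=\sum_j\varepsilon_j\#\{k\ge0:u_{jk}<u\}$. Put $x_j=\{M_j(u-1)+1\}/2$ and $\lceil x\rceil_+=\max(\lceil x\rceil,0)$. The latter function is subadditive, so
\[
\eta(u)=\sum_{j=1}^p\lceil x_j+q_j/2\rceil_+-\Bigl\lceil\sum_{j=1}^px_j\Bigr\rceil_+
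\ge\sum_{j=1}^p\bigl(\lceil x_j+q_j/2\rceil_+-\lceil x_j\rceil_+\bigr).
\]
The $j$-th summand on the right is at least $k_j$ if $x_j>0$, and it equals $\lceil x_j+q_j/2\rceil_+$ otherwise. Hence
\begin{equation}\label{eq:eta}
\eta(u)\ge\sum_{j=1}^p\min\bigl(k_j,\lceil x_j+q_j/2\rceil_+\bigr)=\#\{v\in\cS:v<u\}\ge0 .
\end{equation}
Lemma~\ref{lem:1} shows that $K'(z)\to0$ as $z\to-\infty$. By Tonelli's theorem for real $z$, followed by analytic continuation,
\begin{equation}\label{eq:Kr}
K^{(r)}(z)=r!\int_{u_0}^\infty\frac{\eta(u)}{(u-z)^{r+1}}\,du\qquad(r\ge1).
\end{equation}

(i) Formulas \eqref{eq:eta} and \eqref{eq:Kr} give $|K^{(r)}(it)|\le\kappa_r$ and the lower bound for $\kappa_r$. The upper bound follows from $\kappa_r=(r-1)!\,\cU[u^{-r}]$ and \eqref{eq:V}. The remaining claims follow from the case $r=2$ and $u_0\in\cS\subset[u_0,1]$.

(ii) Let $U$ have density $2\eta(u)/(\omega^2u^3)$ on $[u_0,\infty)$, and set $\xi=1/(\omega U)$. The formula for $\tk_r$ is \eqref{eq:Kr} at $z=0$. The formula for $\varphi_T$ follows on setting $z=it/\omega$ in
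\[
K(z)-\kappa_1z=\int_{u_0}^\infty\frac{z^2\eta(u)}{u^2(u-z)}\,du .
\]

(iii) For $u,v\ge u_0$, we have $\max(u,v)\le uv/u_0$. Thus \eqref{eq:eta} gives
\[
\Pr(U\ge v)\ge\frac1{\omega^2}\sum_{u\in\cS}\frac1{\max(u,v)^2}\ge\frac a{\omega^2v^2}\qquad(v\ge u_0).
\]
So $\xi^2$ is stochastically at most a uniform variable on $(0,1/a)$. Consequently,
\[
-\log|\varphi_T(t)|=\frac{t^2}2\,\E\frac1{1+t^2\xi^2}\ge\frac a2\log\Bigl(1+\frac{t^2}a\Bigr),\qquad
\frac{\kappa_1}\omega=\frac12\,\E[\xi^{-1}]\ge\sqrt a .
\]
Finally, (i) and the Cauchy--Schwarz inequality give $\kappa_1^2\le C|\cS|\kappa_2\le Cf\kappa_2$. \qed

\section{Proof of Lemma~\ref{lem:3}}

Put $H_*=1$ if $\delta\le1/2$ and $J=0$, and put $H_*=H(t)$ otherwise. We first prove
\begin{equation}\label{eq:claim}
|g_2|\le C\beta^2m_2^{-1},\qquad d_r(t)\le C\beta^rm_2^{-\lceil r/3\rceil}H_*^{2r}\quad(r\ge3).
\end{equation}
We use $m_2\ge m_1\ge1$, together with $r-2\ge\lceil r/3\rceil$ for $r\ge3$ and $r/2\ge\lceil r/3\rceil$ for $r\ge4$. By \eqref{eq:ab},
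\begin{equation}\label{eq:g2}
|g_2|=\frac{\beta^2|\alpha-\alpha_0|}{2\alpha}\le C\beta^2\frac{|\alpha-\alpha_0|}{m_1^2}.
\end{equation}

\emph{Case $\delta>1/2$.} Here $m_2\le2m_1$, so \eqref{eq:g2} gives the bound for $g_2$. We have $\rho\kappa_1=\alpha\le2\beta^2$. For $2\le k\le r$, Lemma~\ref{lem:2}(ii) gives $\rho^k\kappa_k\le k!\,\beta^km_1^{2-k}$. Since $\beta\ge cm_1$, all these quantities are at most $C\beta^rm_1^{2-r}$. The second expression in \eqref{eq:d} now gives \eqref{eq:claim}.

\emph{Case $\delta\le1/2$.} Here $m_1\asymp\omega$ and $m_2\asymp\omega/\delta$. Also, $\re u\ge1/2$ in $\cU$ and $\cV$, and $\cV[|1-u|^r]\le C\omega^2\delta^r$ by \eqref{eq:V}. Let $\rho_0=\kappa_1/\kappa_2$. Lemma~\ref{lem:1} gives, in turn,
\[
|\rho_0-1|=\frac{|\cU[(u-1)u^{-2}]|}{\omega^2}\le C\delta,\qquad
\Bigl|\frac f2-\alpha_0\Bigr|=\bigl|\cU[(\rho_0-u)^2u^{-2}]\bigr|\le C\delta^2\omega^2 .
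\]
The number $\alpha$ is a point of $f/2+\mathbb Z$ nearest to $\alpha_0$. Hence
\begin{equation}\label{eq:J}
|\alpha-\alpha_0|\le\min(1/2,\,C\delta^2\omega^2),\qquad|J|\le C\delta^2\omega^2 .
\end{equation}
The minimum is at most $C\delta\omega$, so \eqref{eq:g2} gives the bound for $g_2$.

Since $\alpha_0\ge c\omega^2$, we have $|\rho-\rho_0|=\rho_0|\alpha-\alpha_0|/\alpha_0\le C\delta^2$. Thus $|\rho-1|\le C\delta$. By \eqref{eq:ab}, $\rho=\beta/\omega\ge c$, so $\beta\asymp\omega$. It follows that $y(u)\le C(\delta+|1-u|)(1+|1-u|)$ and
\[
\cV[y^r]\le C\omega^2\delta^r\le C\beta^rm_2^{-(r-2)}.
\]
For $r=3$, \eqref{eq:J} gives $|J|\le C\beta^3m_2^{-1}$. Now let $r\ge4$ and $J\ne0$. As $J$ is an integer, \eqref{eq:J} forces $\omega^{-1}\le C\delta$, and hence $\omega^{-2}\le Cm_2^{-1}$. Therefore
\[
|J|\le C\omega^r(\delta/\omega)^2\omega^{-(r-4)}\le C\beta^rm_2^{-r/2}.
\]
The first expression in \eqref{eq:d} now gives \eqref{eq:claim}.

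\emph{Completion of the proof.} By \eqref{eq:claim} and the definitions of $d_1$ and $d_2$,
\[
d_r(t)\le C\beta^rm_2^{-\lceil r/3\rceil}(H_*+\beta\ell)^{8r}\qquad(r\ge1).
\]
The function $r\mapsto\lceil r/3\rceil$ is subadditive, so $B_r(t)$ satisfies the same bound. Taking $t=0$ in \eqref{eq:bell} gives $|A_r|\le B_r(0)\le C\beta^r\le C\alpha^{r/2}$. With $n=3s+1$, we have $\lceil n/3\rceil=s+1$. Using $\alpha\le2\beta^2$ in \eqref{eq:Vs}, we obtain
\[
V_s^2\le Cm_2^{-2(s+1)}\int_0^\infty\overline\varphi(t)^2(H_*+\beta\ell)^{20n}\,dt .
\]
It remains to bound this integral by a constant.

If $a_1\ge20n$, then $\overline\varphi(t)^2\le\{1+t^2/(30n)\}^{-20n}$, because $(1+x/b)^b$ increases in $b$ for $x\ge0$. Also, $H_*+\beta\ell\le1+3t$, because $\beta^2\ge1/2$. The integral is therefore bounded.

If $a_1<20n$, then $a\le2a_1\le C$, and so $m_1\le C$. Choose $C_s'$ large and let $m_2\ge C_s'$. Then $\delta=m_1/m_2\le1/2$, so $\omega\le C$ and $\beta\le C$. Moreover, \eqref{eq:J} gives $|J|\le Cm_2^{-2}<1$. Thus $J=0$, $H_*=1$ and $\beta\ell\le\pi\beta/2\le C$. Since $\overline\varphi(t)^2\le(1+2t^2/3)^{-1}$, the integral is again bounded. \qed

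\section{Proof of Theorem~\ref{thm:edge}(ii) and (iii)}

In this appendix, $n=s+1$. By Lemma~\ref{lem:2}(ii) and Lyapunov's inequality,
\begin{equation}\label{eq:gam}
0\le\gamma_{k,j-k}\le2^{-k}\binom{j-1}{k-1}\E[\xi^j]\qquad(1\le k\le j).
\end{equation}

(ii) If $a\ge6n$, the expression in braces in \eqref{eq:closed} is at most $\Pi_{r_k}(a)\le2^{(r_k+1)/2}$. The binomial series for $(1-x)^{-n/2}$ at $x=1/2$ shows that $\Gamma[n/2+k]/k!\le2^{n/2+k}\Gamma[n/2]$. Hence
\begin{align}
\Delta_s&\le\frac{\sqrt2}{2\pi}\,2^{3n/2}\,\Gamma[n/2]\,\E[\xi^n]\sum_{k=1}^n\binom{n-1}{k-1}4^k\notag\\
&=\frac{2\sqrt2}{5\pi}\,200^{n/2}\,\Gamma[n/2]\,\E[\xi^n]\le\Bigl(\frac{100n}e\Bigr)^{n/2}\E[\xi^n].\label{eq:up}
\end{align}
The last step uses Stirling's bound $\Gamma[x]\le5(x/e)^x$ for $x\ge1/2$. Since $\xi\le a^{-1/2}$, (ii) follows.

(iii) Recall that $\E[\xi^n]=2\tk_{s+3}/(s+3)!$. If $a\ge6n$, \eqref{eq:up} gives $\Delta_s\le C\tk_{s+3}$. If $a<6n$, then $m_1\le C$, and Lemma~\ref{lem:2}(i) with $u_0\in\cS$ gives $\tk_{s+3}\ge m_1^{-(s+3)}\ge c$. On the other hand, $\Delta_s\le C$ by \eqref{eq:gam} and $\xi\le1$. This proves the upper bound in all cases.

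For the lower bound, apply \eqref{eq:tay} with $s+1$ in place of $s$:
\[
|\varphi_T(t)-\varphi_{T,s}(t)-e^{-t^2/2}P_n(it)|\le P_{n+1}(t).
\]
By \eqref{eq:gam} and $\E[\xi^{n+1}]\le\E[\xi^n]$, for $0<t\le1$,
\[
\varphi_T(t)-\varphi_{T,s}(t)=\tfrac12\,\E[\xi^n](it)^{n+2}\{1+O(t)\},
\]
with an implied constant depending only on $s$. Choose $t_0=t_0(s)\le1$ so that the $O(t)$ term has modulus at most $1/2$ on $(0,t_0)$. Fix a nonzero smooth function $\vartheta\ge0$ with compact support in $(0,t_0)$. Fubini's theorem and integration by parts give
\begin{align*}
\frac14\,\E[\xi^n]\int t^{n+2}\vartheta(t)\,dt
&\le\Bigl|\int(\varphi_T-\varphi_{T,s})\,\vartheta\,dt\Bigr|\\
&=\Bigl|\int\widehat\vartheta'(x)\{\Pr(T\le x)-Q_s(x)\}\,dx\Bigr|\le\|\widehat\vartheta'\|_1\,\Delta_s .
\end{align*}
Thus $\Delta_s\ge c\tk_{s+3}$. Finally, Lemma~\ref{lem:2} and Jensen's inequality give
\[
m_1^{-n}\ge\E[\xi^n]\ge(\E[\xi^{-1}])^{-n}=(2\kappa_1/\omega)^{-n}\ge cf^{-n/2}.
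\]
This completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akita, T., Jin, J., and Wakaki, H. (2010). High-dimensional Edgeworth expansion of a test statistic on independence and its error bound. \emph{J. Multivariate Anal.}, 101:1806--1813.

Bailly, G., Rapin, F., Swan, Y., and von Sachs, R. (2026). Explicit Gamma-Stein bounds for Satterthwaite's approximation. arXiv:2609.17880.

Batsidis, A. and Zografos, K. (2006). Statistical inference for location and scale of elliptically contoured models with monotone missing data. \emph{J. Statist. Plann. Inference}, 136:2606--2629.

Box, G. E. P. (1949). A general distribution theory for a class of likelihood criteria. \emph{Biometrika}, 36:317--346.

Chang, W.-Y. and Richards, D. St. P. (2010). Finite-sample inference with monotone incomplete multivariate normal data, II. \emph{J. Multivariate Anal.}, 101:603--620.

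Gabriel, K. R. (1962). Ante-dependence analysis of an ordered set of variables. \emph{Ann. Math. Statist.}, 33:201--212.

He, Y., Meng, B., Zeng, Z., and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika}, 108:741--748.

Heiny, J., Johnston, S., and Prochno, J. (2022). Thin-shell theory for rotationally invariant random simplices. \emph{Electron. J. Probab.}, 27.

J\'arai, A. A. (2019). Edgeworth expansion with error estimates for power law shot noise. arXiv:1912.07275.

Jiang, T. and Qi, Y. (2015). Likelihood ratio tests for high-dimensional normal distributions. \emph{Scand. J. Stat.}, 42:988--1009.

Karp, D. B. and Prilepkina, E. G. (2016). Completely monotonic gamma ratio and infinitely divisible H-function of Fox. \emph{Comput. Methods Funct. Theory}, 16:135--153.

Marques, F. J. and Coelho, C. A. (2008). Near-exact distributions for the sphericity likelihood ratio test statistic. \emph{J. Statist. Plann. Inference}, 138:726--741.

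Mauchly, J. W. (1940). Significance test for sphericity of a normal $n$-variate distribution. \emph{Ann. Math. Statist.}, 11:204--209.

Qi, Y., Wang, F., and Zhang, L. (2019). Limiting distributions of likelihood ratio test for independence of components for high-dimensional normal vectors. \emph{Ann. Inst. Statist. Math.}, 71:911--946.

Sato, T. and Nakagawa, T. (2026). Edgeworth expansions in sphericity testing under high-dimensional two-step monotone incomplete data and their computable error bounds. arXiv:2603.29120.

Sato, T., Yagi, A., and Seo, T. (2025). Sphericity test on variance-covariance matrix with monotone missing data. \emph{J. Stat. Theory Pract.}, 19:16.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. \emph{Biometrics Bull.}, 2:110--114.

Tiku, M. L. (1965). Laguerre series forms of non-central $\chi^2$ and $F$ distributions. \emph{Biometrika}, 52:415--427.

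Wakaki, H. (2007). Error bounds for high-dimensional Edgeworth expansions for some tests on covariance matrices. Hiroshima Statistical Research Group Technical Report 07-04.

Zhao, H. (2026). Sharp Berry--Esseen bounds for the log determinant of a Gaussian sample correlation matrix. arXiv:2608.12242.

\endgroup
\end{document}
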